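# Active Learning in Radon BV² Spaces: Two Rounds of Queries Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner chooses where to ask for labels, and it can let earlier answers guide later questions. We ask how much the second ability is worth when the target is a neural network. Following Zhu and Nowak (2022a), we assume that the conditional probability lies in the Radon $\mathsf{BV}^2$ unit ball in dimension $d\ge2$, that the marginal is arbitrary, and that the classifier may abstain at cost $\frac12-\gamma$. For every number of rounds of queries, we determine the minimax number of labels needed for Chow's excess error $\varepsilon\le\gamma$, up to factors $\mathrm{polylog}(1/\gamma)$. With unlimited interaction it is
$$\gamma^{-2}\min\Big\{\gamma^{-d},\ \max\big\{(\varepsilon\gamma)^{-\frac d{d+3}},\ \varepsilon^{-\frac d{d+1}}\big\}\Big\}.$$
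Two rounds attain this rate. One round requires polynomially more labels whenever $\varepsilon=\gamma^a$ with $1<a<d+1$, even under the uniform marginal. Sobolev balls have no such gap. The two-round algorithm reads its uncertainty off the fitted network: we prove that a network can be trusted wherever the neurons that switch nearby carry little of its weight.

## 1 Introduction

We study the role of interaction in active learning with neural networks. Labels are usually bought in batches, and every further batch requires another cycle of annotation and training. It is therefore natural to count rounds as well as labels.

Zhu and Nowak (2022a) proved label complexity guarantees for neural networks over two kinds of function classes. The first are Sobolev balls. The second is the Radon $\mathsf{BV}^2$ ball, which consists of norm-bounded one-hidden-layer ReLU networks of any width and their limits. They treat both with the same algorithms, which run in many epochs and use the labels of one epoch to place the queries of the next. With abstention, both classes can be learned from $\mathrm{poly}(1/\gamma)\cdot\mathrm{polylog}(1/\varepsilon)$ labels. These bounds leave a basic question open: *does the learner need to see any labels before it chooses its queries, and if so, how many times?*

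For Sobolev balls, one batch is already minimax optimal (Proposition 2). A Sobolev function can have a bump at every site of a grid at once, so what is seen at one site says nothing about the others. In Radon $\mathsf{BV}^2$, all bumps draw on a common norm budget, and clustered bumps can share it more cheaply than scattered ones. A learner that commits to its queries must guard against a cluster at every possible location. A learner that looks first only has to find the cluster. We compute the resulting gap and show that looking once is enough.

### 1.1 Problem setting

Fix $d\ge2$ and let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. An example $(x,Y)\in\mathcal X\times\{0,1\}$ has an arbitrary marginal $\mathcal D_{\mathcal X}$ and conditional probability $\eta(x)=\mathbb P(Y=1\mid x)$. The Bayes classifier is $h^\star=\mathbb 1(\eta\ge\frac12)$. The constants $c,C$ and those in $O(\cdot)$ depend only on $d$. The notation $\widetilde O$ hides powers of $\log\frac1{\gamma\delta}$, where $\delta$ is the failure probability.

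**Abstention.** A classifier $h:\mathcal X\to\{0,1,\bot\}$ pays $1$ for a mistake and $\frac12-\gamma$ for abstaining (Chow, 1970). Its *Chow's excess error* is its expected cost minus the error of $h^\star$. This equals the mean over $x$ of
$$
\begin{cases}
0&\text{if }h(x)=h^\star(x),\\
2|\eta(x)-\tfrac12|&\text{if }h(x)=1-h^\star(x),\\
|\eta(x)-\tfrac12|-\gamma&\text{if }h(x)=\bot.
\end{cases}\tag{1}
$$

**The Radon $\mathsf{BV}^2$ space.** For $u=(w,b)\in\mathbb S^{d-1}\times[-2,2]$, let $\sigma_u(x)=\mathsf{ReLU}(w^\top x-b)$. The variation norm $\|f\|_V$ is the infimum of the total variations of signed measures $a$ with $f=\int\sigma_u\,da(u)$ on $\mathcal X$. We assume $\|\eta\|_{\mathscr R\mathsf{BV}^2(\mathcal X)}\le1$ and use only two facts about this norm. First, a constant function has norm at most its absolute value. Second, by Parhi and Nowak (2022), there is $B=B(d)\ge1$ such that
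$$B^{-1}\|f\|_V\le\|f\|_{\mathscr R\mathsf{BV}^2(\mathcal X)}\le B\|f\|_V.\tag{2}$$

**Rounds.** A learner may draw unlabeled points freely. In one *round*, it selects a batch of drawn points and then receives their labels. Let $\Lambda_\ell(\varepsilon,\gamma)$ be the smallest label budget with which some $\ell$-round learner achieves Chow's excess error at most $\varepsilon$, with probability at least $9/10$, for every marginal and every $\eta$ in the ball. We write $\Lambda_\infty$ when the number of rounds is unrestricted.

### 1.2 Contributions and paper organization

Define
$$\nu_1(\varepsilon,\gamma)=\varepsilon^{-\frac{d+1}{d+3}}\gamma^{-\frac{d-1}{d+3}},\qquad \nu_2(\varepsilon,\gamma)=\max\big\{(\varepsilon\gamma)^{-\frac d{d+3}},\varepsilon^{-\frac d{d+1}}\big\},$$
and put $N_\ell=\gamma^{-2}\min\{\gamma^{-d},\nu_\ell(\varepsilon,\gamma)\}$ for $\ell=1,2$.

**Theorem 1 (Informal).** *For small $\gamma$ and all $0<\varepsilon\le\gamma$, up to factors $\mathrm{polylog}(1/\gamma)$,*
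$$\Lambda_1\asymp N_1\qquad\text{and}\qquad\Lambda_2\asymp\Lambda_3\asymp\dots\asymp\Lambda_\infty\asymp N_2.$$

The rates fall into three regimes.

| Accuracy | Labels with two or more rounds | Extra factor with one round |
|---|---|---|
| $\gamma^{(d+1)/2}\le\varepsilon\le\gamma$ | $\gamma^{-2}(\varepsilon\gamma)^{-\frac d{d+3}}$ | $(\gamma/\varepsilon)^{\frac1{d+3}}$ |
| $\gamma^{d+1}\le\varepsilon\le\gamma^{(d+1)/2}$ | $\gamma^{-2}\varepsilon^{-\frac d{d+1}}$ | $(\varepsilon/\gamma^{d+1})^{\frac{d-1}{(d+1)(d+3)}}$ |
| $\varepsilon\le\gamma^{d+1}$ | $\gamma^{-d-2}$ | $1$ |

The best earlier bounds that we know for this problem are those of Zhu and Nowak (2022a); see also Zhu (2025). Their upper bound is $\gamma^{-(d+2)-d(d+2)/(d+3)}\,\mathrm{polylog}\frac1{\varepsilon\gamma}$. Their lower bound, proved for a single ReLU and sufficiently small $\varepsilon$, is about $\gamma^{-d/2}$. In our third regime the upper bound only requires a histogram, and the new statement is that nothing does better. The first two regimes require a new algorithm.

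Section 2 gives the two-round algorithm. Section 3 gives the lower bounds and the one-round upper bound. Section 4 treats Massart noise and Sobolev balls. Proofs are in the appendices.

**Technical contributions.** We partition the unlabeled data into cells so that every hyperplane cuts few of them. The *kink score* of a network at a point is the weight of its neurons whose hyperplanes cut the cell of that point. We prove a generalization bound that holds for every network fitting the data and improves where its kink score is small. Repeatedly refitting on the high-score region would take many rounds. We instead use held-out labels from the first round to anticipate every region where a later high score could do harm.

### 1.3 Additional related work

Exponential savings through abstention are due to Puchkin and Zhivotovskiy (2021) and Zhu and Nowak (2022b). Hanneke and Yang (2015) give minimax label complexities for VC classes, and our scattered lower-bound construction is in the spirit of their star sets. Their bounds do not apply directly here, since thresholding the Radon $\mathsf{BV}^2$ ball gives a class of infinite VC dimension. Karzand and Nowak (2020) choose queries using minimum-norm networks, with guarantees in one dimension.

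For passive regression over Radon $\mathsf{BV}^2$, Parhi and Nowak (2022) obtain squared error about $N^{-(d+3)/(2d+3)}$ from $N$ samples. This corresponds to our endpoint $\varepsilon=\gamma$. Voigtlaender (2022) and Berner et al. (2022) study recovery from point values for related network classes.

Castro et al. (2005) showed that adaptive sampling does not improve regression rates over Hölder balls, while a two-step scheme does for piecewise constant functions. That class is not convex. Over convex symmetric classes such as ours, adaptivity gains at most a constant factor in *deterministic* worst-case recovery. Heinrich (2024) found polynomial gains for randomized methods in mixed-norm spaces. Krieg et al. (2024) review both facts.

We borrow several tools. Combining low-crossing partitions with local affine cancellation is an idea of Matoušek (1996), developed by Siegel (2023). They partition the neurons, whereas we partition the data. Random sparsification of a network is Maurey's method (see Barron, 1993), and we use it for generalization as Schapire et al. (1998) do. Our planning step resembles the auditing step in multicalibration (Hébert-Johnson et al., 2018). Our norm estimate for bumps is a localized form of the Sobolev embedding of Mao et al. (2024); the scaling for a single bump appears in Ongie et al. (2020).

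## 2 Label complexity with two rounds

We reduce to a finite problem in Section 2.1, introduce the kink score in Section 2.2, and give the algorithm in Section 2.3.

### 2.1 From labels to probes

Set $c_1=2d+5$ and $\tau=\gamma/(4c_1+6)$. Fix a dictionary $\mathcal U$ of $O(\tau^{-d})$ neurons such that every neuron is within $\tau/(4B)$ of one of them, uniformly on $\mathcal X$. Let
$$\mathcal F=\Big\{\sum_{u\in\mathcal U}a_u\sigma_u:\ \sum_u|a_u|\le B\Big\}.$$
We identify a network in $\mathcal F$ with its coefficient vector. Every such network is $B$-Lipschitz and bounded by $3B$. By (2), some $\bar f\in\mathcal F$ is within $\tau/4$ of $\eta$. We will use only that
$$\|\bar f-\eta\|_\infty\le\tau/2.\tag{3}$$

Divide $\mathcal X$ into $O(\tau^{-d})$ measurable *pixels* of diameter at most $\tau/(4B)$, and fix a representative point in each. Draw $M=\lceil C(\tau^{-d}+\log\frac1\delta)/\varepsilon^2\rceil$ unlabeled points and round each to its representative. The result is the *pool* $P$. Repeated points count as distinct elements, and $\mu$ is the uniform distribution on $P$.

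For each pixel meeting the pool, draw fresh points until $\lceil C\tau^{-2}\log\frac1{\tau\delta}\rceil$ of them have landed in it. For $z\in P$, let $y(z)\in[0,1]$ be the average of the hidden labels of these points in the pixel of $z$. A *probe* at $z$ queries those labels and reveals $y(z)$, at a cost of $\widetilde O(\gamma^{-2})$ labels.

Let $\mu^\star$ be the law of a rounded point. By (3), Hoeffding's inequality, and the standard bound for estimating a finite distribution, with probability at least $1-\delta/2$,
$$\max_{z\in P}|y(z)-\bar f(z)|\le\tau\qquad\text{and}\qquad\mathrm{TV}(\mu,\mu^\star)\le\frac{\varepsilon}{72B}.\tag{4}$$
We condition on a pool and a table $y$ satisfying (4). Only the learner's choice of probes remains random.

If $\varepsilon\le\gamma^{d+1}$, we can afford to probe every pixel. In designing the algorithm we therefore assume $\varepsilon>\gamma^{d+1}$, so that
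$$L:=\log(3M|\mathcal U|/\delta)=O\big(\log\tfrac1{\gamma\delta}\big).$$

**Definition 1.** For $t\in[\tau,1]$ and $p\in(0,1]$, a *$(t,p)$-estimate* is a function $g:P\to\mathbb R$ with $\mu(|g-y|>c_1t)\le p$.

Such an estimate is easy to find when $p\le t^d$. Split $P$ into $O(t^{-d})$ sets of diameter at most $t/B$, probe one point in each, and copy its value to the rest of the set. The error is at most $3t$ everywhere, and $t^{-d}\le\nu_\ell(pt,t)$ for $\ell=1,2$. From now on, let $p>t^d$.

### 2.2 Where a fitted network can be trusted

Set
$$r=\nu_2(pt,t)^{-1/d},\qquad\rho=\max\{r,t/r\},\qquad n=\lceil C_0L^2r^{-d}\rceil,$$
where $C_0$ is a large constant. Since $r=\min\{(pt^2)^{1/(d+3)},(pt)^{1/(d+1)}\}$ and $p>t^d$, we have
$$t\le r\le\rho\le1\qquad\text{and}\qquad\frac1\rho\le\frac{r^2\rho}{t^2}\le p\,r^{-d}.\tag{5}$$

A hyperplane *cuts* a set if the set has points strictly on both sides of it.

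**Lemma 1.** *Every nonempty $S\subseteq P$ has a partition into $O(Lr^{-d})$ cells of diameter at most $r$ such that the cells cut by any one hyperplane contain at most $r|S|$ points in total.*

Fix such a partition for each $S$. The *zone* $Z_u(S)$ of a neuron $u=(w,b)$ is the union of the cells cut by $\{w^\top x=b\}$. In each cell, choose at most $d+1$ *anchors*: points of the cell spanning a simplex of maximal volume in its affine hull.

**Definition 2 (Kink score).** For $f=\sum_ua_u\sigma_u\in\mathcal F$, let
$$\kappa_{f,S}(x)=\frac1B\sum_{u\in\mathcal U}|a_u|\,\mathbb 1\big(x\in Z_u(S)\big).$$

By Lemma 1, the average of $\kappa_{f,S}$ over $S$ is at most $r$.

The procedure $\mathsf{Fit}(S)$ probes all anchors and $n$ independent uniform points of $S$. It returns any $f\in\mathcal F$ with $|f-y|\le t$ at these points. This is a linear feasibility problem, and under (4) it is solved by $\bar f$. If it is infeasible, or if $S$ is empty, the procedure returns $0$.

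**Lemma 2.** *Fix $S\subseteq P$ and $\lambda\ge\rho$. With probability at least $1-\delta$, the output $f$ of $\mathsf{Fit}(S)$ satisfies*
$$\mu\big(\{x\in S:\ |f(x)-y(x)|>c_1t,\ \kappa_{f,S}(x)\le\lambda\}\big)\le\mu(S)\cdot\frac{p\lambda}{\rho}.$$

The region in Lemma 2 is defined by the fitted network, so the learner knows it. Nothing is assumed about the location of the kinks of $\eta$.

### 2.3 The two-round algorithm and guarantees

After one fit, we would like to concentrate the remaining probes where the kink score is high. The second fit will have its own high-score region, however, and no round is left to repair it. In that region we fall back on the first fit. This is safe unless the errors of the first fit concentrate in some zone. The planning step detects such zones and moves them to a more densely sampled level.

Let $J=\lceil d\log_2(1/\tau)\rceil$ and $\lambda_j=2^{j+2}\rho$.

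> **Algorithm 1** (input $t,p,\delta$)
>
> *Round one.*
> 1. Set $f=\mathsf{Fit}(P)$, and write $E=\{x\in P:|f(x)-y(x)|>c_1t\}$.
> 2. For each $j=0,\dots,J-1$, probe $n$ fresh independent draws from $\mu$. Let $\widehat\mu_j$ be their empirical distribution. Membership in $E$ is known at these points.
>
> *Planning (no probes).*
>
> 3. Set $S_0=P$. For $j=0,\dots,J-1$:
>    - Start with $U=\{x\in S_j:\kappa_{f,P}(x)>\lambda_j\}$.
>    - While some $u\in\mathcal U$ has $\widehat\mu_j\big((E\cap Z_u(S_j))\setminus U\big)>8p\lambda_j$, add $Z_u(S_j)$ to $U$.
>    - Set $S_{j+1}=U$.
>
> *Round two.*
>
> 4. Set $f_j=\mathsf{Fit}(S_j)$ for all $j<J$, in parallel.
> 5. If $x\in S_j\setminus S_{j+1}$ and $\kappa_{f_j,S_j}(x)\le\lambda_j$, set $g(x)=f_j(x)$. At all other points set $g(x)=f(x)$. Return $g$.

**Proposition 1.** *Algorithm 1 makes $O(JL^2\nu_2(pt,t))$ probes. With probability at least $1-4J\delta$, its output satisfies $\mu(|g-y|>c_1t)\le37Jp$.*

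We run Algorithm 1 in parallel at all dyadic scales $t$ and fit one network to the combined outputs. This gives the main upper bound.

**Theorem 2.** *Let $0<\varepsilon\le\gamma<\frac12$ and $0<\delta<\frac12$. There is a two-round learner that queries $\widetilde O(N_2)$ labels and, with probability at least $1-\delta$, returns a network $\widehat f\in\mathcal F$ with*
$$\mathbb E_{x\sim\mathcal D_{\mathcal X}}\big(|\widehat f(x)-\eta(x)|-\gamma/2\big)_+\le\varepsilon/4.\tag{6}$$
*The classifier that abstains when $|\widehat f-\frac12|\le\gamma/2$, and otherwise predicts $\mathbb 1(\widehat f\ge\frac12)$, then has Chow's excess error at most $\varepsilon$.*

Two features of the learner are worth noting.

- **Misspecification.** The proof uses $\eta$ only through (3). It therefore suffices that $\eta$ be uniformly within $\tau/4=\Omega(\gamma)$ of the Radon $\mathsf{BV}^2$ ball. The analysis of Zhu and Nowak (2022a) uses an approximation error of about $\gamma^{1+d/2}$.
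- **Computation.** No regression oracle is needed. The learner solves linear programs, computes simplicial partitions, and scans the dictionary. For fixed $d$, all of these have size polynomial in $1/\varepsilon$ and $\log(1/\delta)$.

## 3 Lower bounds and the price of a single round

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $\{\|x\|\le\frac14\}$ and is supported in $\{\|x\|<\frac12\}$. For a finite set $T$ and a radius $r$, write
$$F_T(x)=\sum_{z\in T}\psi\big((x-z)/r\big).$$

**Lemma 3.** *Let $0<r\le R\le1$. Suppose $T\subset\mathcal X$ has at most $k$ points, which are at least $r$ apart and lie in a ball of radius $R$. Then*
$$\|F_T\|_V\le C\min\big\{k/r,\ \sqrt{kR}\,r^{-3/2}\big\}.$$

With $R=1$, the two terms produce the two branches of $\nu_2$. The factor $\sqrt R$ is the saving from clustering, and it produces $\nu_1$.

**Theorem 3.** *There are $c,\gamma_0>0$ such that the following holds for $0<\varepsilon\le\gamma\le\gamma_0$. Let $\mathcal D_{\mathcal X}$ be uniform on $\mathcal X$. Consider either an arbitrary learner using at most $cN_2$ labels, or a one-round learner using at most $cN_1$ labels. For some $\eta$ in the Radon $\mathsf{BV}^2$ unit ball, its Chow's excess error exceeds $\varepsilon$ with probability at least $\frac14$. This holds even if the learner knows $\mathcal D_{\mathcal X}$ and may request fresh labels at arbitrary points.*

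The one-round bound is also attained.

**Theorem 4.** *The guarantees of Theorem 2 can be achieved in one round with $\widetilde O(N_1)$ labels.*

Theorems 2–4 together prove Theorem 1.

## 4 Extensions

The separation persists without abstention when the labels satisfy Massart's condition.

**Corollary 1.** *Restrict to distributions with $|\eta(x)-\frac12|>\gamma$ almost surely, forbid abstention, and measure the standard excess error. For $\varepsilon\le\gamma\le\gamma_0$, the minimax label complexity is $\widetilde\Theta(N_1)$ with one round and $\widetilde\Theta(N_2)$ with two or more.*

For comparison, we record the Sobolev case. Its proof is the usual partition argument of nonparametric active learning (see Locatelli et al., 2017).

**Proposition 2.** *Fix $\alpha\in\mathbb N_+$ and replace the Radon $\mathsf{BV}^2$ ball by the Sobolev ball $\mathcal W_1^{\alpha,\infty}([0,1]^d)$. For small $\gamma$ and all $\varepsilon\le\gamma$, both $\Lambda_1$ and $\Lambda_\infty$ are $\widetilde\Theta(\gamma^{-2-d/\alpha})$, with constants depending on $\alpha$ and $d$.*

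## 5 Discussion

We have determined the label complexity of active learning with abstention in Radon $\mathsf{BV}^2$ for every number of rounds, up to logarithmic factors and for fixed $d$. Two questions remain.

- **Unlabeled data.** Our learner uses many unlabeled points to simulate repeated queries. We do not know whether $N_2$ labels suffice when the unlabeled sample is only as large as a passive learner's training set.
- **Depth.** The kink score relies on each neuron switching along a hyperplane. Neurons in deeper layers switch along bent surfaces, and Lemma 1 does not apply to them. It would be useful to have a score with a comparable guarantee for deep networks.

## A Omitted details for Section 2.2

### A.1 Proof of Lemma 1

We use the following consequence of the simplicial partition theorem.

**Theorem 5 (Matoušek, 1992).** *Let $S$ be a set of $N$ points in $\mathbb R^d$, and let $2\le s<N$ be an integer. Then $S$ has a partition into classes of between $s$ and $2s$ points such that every hyperplane cuts $O((N/s)^{1-1/d})$ classes.*

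The statement extends to repeated points. Perturb them to be distinct and let the perturbation tend to zero. Some partition of the indices occurs infinitely often, and a hyperplane that cuts an unperturbed class also cuts all sufficiently small perturbations of it.

Let $r_0=cr$ for a small constant $c$. If $|S|\le2r_0^{-d}$, use singletons. Otherwise apply Theorem 5 with $s=\lceil r_0^d|S|\rceil$. This gives at most $r_0^{-d}$ classes, and those cut by any hyperplane contain at most $Cr_0|S|$ points.

Consider the hyperplane $\{x_i=b\}$, with $i$ uniform in $\{1,\dots,d\}$ and $b$ uniform in $[-1,1]$. It cuts a class $Q$ with probability at least $\operatorname{diam}(Q)/(2d^{3/2})$. Averaging gives
$$\sum_Q|Q|\operatorname{diam}(Q)\le Cr_0|S|.$$
Choose $c$ so that both bounds are at most $r|S|/2$. By Markov's inequality, at least half of the points lie in classes of diameter at most $r$. Keep those classes as cells, and repeat the construction on the remaining points.

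There are at most $1+\log_2|S|=O(L)$ stages. The cells cut by a hyperplane contain at most $\frac r2|S|(1+\frac12+\cdots)=r|S|$ points. ∎

### A.2 Supporting lemmas

Fix $S$ and its partition. Each $x\in S$ is an affine combination $\sum_i\alpha_i(x)z_i$ of the anchors of its cell. Replacing $z_i$ by $x$ multiplies the volume of the anchor simplex by $|\alpha_i(x)|$, so maximality gives $|\alpha_i(x)|\le1$. For $v:S\to\mathbb R$, define the interpolation residual
$$Dv(x)=v(x)-\sum_i\alpha_i(x)v(z_i).$$

**Lemma 4.** *For every $u\in\mathcal U$ and $x\in S$,*
$$|D\sigma_u(x)|\le(d+1)\,r\,\mathbb 1\big(x\in Z_u(S)\big).$$

*Proof.* If the cell of $x$ is not cut, then $\sigma_u$ is affine on it and the residual vanishes. In general, $D\sigma_u(x)=\sum_i\alpha_i(x)(\sigma_u(x)-\sigma_u(z_i))$, and $\sigma_u$ is $1$-Lipschitz. ∎

A *list* of length $m$ is a sequence $\omega=((s_l,u_l))_{l\le m}$ in $\{-1,0,1\}\times\mathcal U$. There are at most $e^{mL}$ such lists. Each defines
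$$f_\omega=\frac Bm\sum_ls_l\sigma_{u_l},\qquad\kappa_\omega(x)=\frac1m\sum_l|s_l|\,\mathbb 1\big(x\in Z_{u_l}(S)\big).$$

**Lemma 5.** *There is a constant $C_1\ge1$ with the following property. Let $f\in\mathcal F$, $\lambda\ge\rho$ and $m\ge C_1L/\lambda$. Then some list $\omega$ of length $m$ satisfies*
$$|\kappa_\omega-\kappa_{f,S}|\le\tfrac12\max\{\kappa_{f,S},\lambda\}\quad\text{on }S.\tag{7}$$
*If $m\ge C_1Lr^2\lambda/t^2$, the list can be chosen to satisfy both (7) and*
$$|Df_\omega-Df|\le t\quad\text{on }\{x\in S:\kappa_{f,S}(x)\le4\lambda\}.\tag{8}$$

*Proof.* The second condition on $m$ implies the first, because $\lambda\ge t/r$.

Draw the entries independently. An entry equals $(\operatorname{sign}a_u,u)$ with probability $|a_u|/B$, and has sign $0$ with the remaining probability. Then $\mathbb E\kappa_\omega=\kappa_{f,S}$ and $\mathbb EDf_\omega=Df$.

Fix $x\in S$. Since $m\kappa_\omega(x)$ is binomial, Bernstein's inequality shows that (7) fails at $x$ with probability at most $2e^{-m\lambda/10}$.

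Now suppose $\kappa_{f,S}(x)\le4\lambda$, and let $b=B(d+1)r$. By Lemma 4, the variables $Bs_lD\sigma_{u_l}(x)$ are bounded by $b$ and have second moment at most $4b^2\lambda$. Also $t\le r\lambda\le b\lambda$. By Bernstein's inequality, (8) fails at $x$ with probability at most
$$2\exp\Big(-\frac{mt^2}{8b^2\lambda+4bt/3}\Big)\le2\exp\Big(-\frac{mt^2}{10b^2\lambda}\Big).$$

For large $C_1$, each relevant failure probability is at most $2e^{-2L}$. Since $4|S|e^{-2L}<1$, a suitable list exists. ∎

### A.3 Proof of Lemma 2

Assume $S$ is nonempty, and let $m=\lceil C_1Lr^2\lambda/t^2\rceil$. For every list $\omega$ of length $m$, define
$$W_\omega=\{x\in S:\ \kappa_\omega(x)\le2\lambda,\ |Df_\omega(x)-Dy(x)|>(d+3)t\}.$$
These sets do not depend on the random probes. By a union bound, with probability at least $1-e^{-mL}\ge1-\delta$, every $W_\omega$ that contains none of the $n$ random probes satisfies
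$$\frac{\mu(W_\omega)}{\mu(S)}\le\frac{2mL}n\le\frac{p\lambda}\rho.$$
The last inequality follows from (5) when $C_0\ge4C_1$.

Let $f$ be the output, and choose $\omega$ satisfying (7) and (8) for $f$. Since $|f-y|\le t$ at the anchors,
$$|D(f-y)-(f-y)|\le(d+1)t\quad\text{on }S.\tag{9}$$

Suppose $x$ was probed and $\kappa_\omega(x)\le2\lambda$. Then (7) gives $\kappa_{f,S}(x)\le4\lambda$. By (8) and (9),
$$|Df_\omega(x)-Dy(x)|\le t+|f(x)-y(x)|+(d+1)t\le(d+3)t.$$
So $W_\omega$ contains none of the probes.

Now suppose $\kappa_{f,S}(x)\le\lambda$ and $|f(x)-y(x)|>c_1t=(2d+5)t$. Then (7) gives $\kappa_\omega(x)\le2\lambda$. By (8) and (9),
$$|Df_\omega(x)-Dy(x)|>(2d+5)t-(d+1)t-t=(d+3)t.$$
Hence $W_\omega$ contains the set in the statement of the lemma. ∎

## B Omitted details for Section 2.3

### B.1 Proof of Proposition 1

The algorithm makes $J+1$ calls to $\mathsf{Fit}$ and $Jn$ further probes. This gives the probe count. For the error bound, we will use that $np\ge C_0L^2/\rho$, which follows from (5).

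**Good events.** Let $E_j=E\cap\{\kappa_{f,P}\le\lambda_j\}$. Let $\mathcal W_j$ be the family of all sets
$$\big(E\cap\{\kappa_\omega>\lambda_j/2\}\big)\setminus U.$$
Here $\omega$ is a list of length $\lceil C_1L/\rho\rceil$, and $\kappa_\omega$ is computed from the zones of $S_j$. The set $U$ is the union of the starting set in step 3 with at most $1/(4\rho)$ zones of $S_j$. Thus $\log|\mathcal W_j|\le CL^2/\rho$, with $C$ independent of $C_0$.

Both $E_j$ and $\mathcal W_j$ are determined by $f$ and $S_j$, which are independent of $\widehat\mu_j$. For each $j<J$, consider the following events.

- (a) $\mu(E_j)\le p\lambda_j/\rho$.
- (b) $\widehat\mu_j(E_j)\le2\max\{\mu(E_j),p\}$.
- (c) Every $W\in\mathcal W_j$ with $\widehat\mu_j(W)\le16p$ has $\mu(W)\le32p$.
- (d) The conclusion of Lemma 2 holds for $f_j$, $S_j$ and $\lambda_j$.

Events (a) and (d) each fail with probability at most $\delta$ by Lemma 2; for (d), we condition on the first round. By Chernoff bounds, (b) and (c) fail with conditional probability at most $e^{-np/3}$ and $|\mathcal W_j|e^{-4np}$. Both are at most $\delta$ for large $C_0$. Assume that all $4J$ events hold.

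**The levels shrink.** We show by induction that $\mu(S_j)\le2^{-j}$. By Markov's inequality, the starting set in step 3 has mass at most $r/\lambda_j\le2^{-j-2}$.

Each added zone covers a new part of $E_j$ whose $\widehat\mu_j$-mass exceeds $8p\lambda_j$. By (a) and (b), $\widehat\mu_j(E_j)\le2p\lambda_j/\rho$. So at most $1/(4\rho)$ zones are added. Each has $\mu$-mass at most $r\mu(S_j)\le\rho2^{-j}$. Therefore
$$\mu(S_{j+1})\le2^{-j-2}+2^{-j-2}=2^{-j-1}.$$
In particular, $\mu(S_J)\le\tau^d\le p$.

**Errors on $S_j\setminus S_{j+1}$.** By (d), the errors made where step 5 uses $f_j$ have mass at most $2^{-j}p\lambda_j/\rho=4p$. The other errors form the set
$$A_j=\big(E\cap\{\kappa_{f_j,S_j}>\lambda_j\}\big)\setminus S_{j+1}.$$

Apply the first part of Lemma 5 to $f_j$, with $\lambda=\lambda_j$ and $m=\lceil C_1L/\rho\rceil$. By (7),
$$A_j\subseteq W:=\big(E\cap\{\kappa_\omega>\lambda_j/2\}\big)\setminus S_{j+1}.$$
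Since at most $1/(4\rho)$ zones were added, $W\in\mathcal W_j$.

When the loop stops, $\widehat\mu_j((E\cap Z_u(S_j))\setminus S_{j+1})\le8p\lambda_j$ for every $u$. The function $\kappa_\omega$ is a nonnegative combination of zone indicators with total weight at most one. Hence
$$\widehat\mu_j(W)\le\frac2{\lambda_j}\int_{E\setminus S_{j+1}}\kappa_\omega\,d\widehat\mu_j\le16p.$$
By (c), $\mu(A_j)\le32p$.

Summing over the levels, the total error mass is at most $36Jp+p\le37Jp$. ∎

### B.2 Proof of Theorem 2

We first construct $G:P\to[0,1]$ with
$$\mathbb E_\mu\big(|G-y|-c_1\tau\big)_+\le\varepsilon/12.\tag{10}$$
If $\varepsilon\le\gamma^{d+1}$, probe every pixel meeting the pool and take $G=y$. This costs $\widetilde O(\gamma^{-d-2})=\widetilde O(N_2)$ labels.

**Combining scales.** Suppose $\varepsilon>\gamma^{d+1}$. Let $t_i=2^i\tau$ for $0\le i\le I$, where $\frac12<t_I\le1$, and set
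$$p_i=\frac{\varepsilon}{48c_1(I+1)t_i}\le1.$$
For each $i$, run Algorithm 1 with parameters $t_i$, $p_i/(37J)$ and $\delta/(8J(I+1))$. If $p_i/(37J)\le t_i^d$, use the simple estimate following Definition 1 instead. All runs share the same two rounds. With probability at least $1-\delta/2$, every output $g_i$ is a $(t_i,p_i)$-estimate.

The product $p_it_i$ equals $\varepsilon$ up to a logarithmic factor, and $\nu_2$ is nonincreasing in its second argument. So the runs make $\widetilde O(\nu_2(\varepsilon,\gamma))$ probes in total. Since $\nu_2(\varepsilon,\gamma)\le\gamma^{-d}$ in this case, they use $\widetilde O(N_2)$ labels.

Put $G_0=g_0$. For $i\ge1$, let $G_i(x)$ be the point of $[g_i(x)-c_1t_i,\ g_i(x)+c_1t_i]$ nearest to $G_{i-1}(x)$. Let $G$ be $G_I$ clipped to $[0,1]$.

Say that scale $i$ *fails* at $x$ if $|g_i(x)-y(x)|>c_1t_i$. Projecting onto an interval that contains $y(x)$ cannot increase the distance to $y(x)$. This gives three cases.

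- If no scale fails, then $|G(x)-y(x)|\le c_1\tau$.
- If the largest failing scale is $i<I$, then $|G(x)-y(x)|\le2c_1t_{i+1}=4c_1t_i$.
- If scale $I$ fails, then $|G(x)-y(x)|\le1\le4c_1t_I$.

The left side of (10) is therefore at most $\sum_i4c_1t_ip_i=\varepsilon/12$.

**Fitting one network.** Let $\widehat f$ minimize $\mathbb E_\mu(|f-G|-(c_1+1)\tau)_+$ over $f\in\mathcal F$. This is a linear program and uses no labels. By (4) and (10), the objective at $\bar f$ is at most $\varepsilon/12$. The triangle inequality gives
$$\mathbb E_\mu\big(|\widehat f-\bar f|-(2c_1+2)\tau\big)_+\le\varepsilon/6.$$
The integrand lies in $[0,6B]$, so by (4), replacing $\mu$ with $\mu^\star$ adds at most $\varepsilon/12$.

If $z$ is the representative of the pixel of $x$, then the Lipschitz bound and (3) give $|\widehat f(x)-\eta(x)|\le|\widehat f(z)-\bar f(z)|+\tau$. Since $(2c_1+3)\tau=\gamma/2$, we obtain (6).

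**Chow's excess error.** If the classifier abstains at $x$, then $|\eta-\frac12|-\gamma\le|\widehat f-\eta|-\gamma/2$ there. If it predicts $1-h^\star(x)$, then $|\eta-\frac12|\le|\widehat f-\eta|-\gamma/2$. By (1), its Chow's excess error is at most twice the left side of (6). ∎

## C Omitted details for Section 3

### C.1 Proof of Lemma 3

It suffices to prove the bound $C\sqrt{kR}\,r^{-3/2}$. With $k=1$ and $R=r$, it gives $C/r$ for one bump, and the triangle inequality then gives $Ck/r$.

Write $F=F_T$ and let $\widehat F$ be its Fourier transform. Fourier inversion in polar coordinates gives
$$F(x)=\int_{\mathbb S^{d-1}}F_w(w^\top x)\,dw,\qquad F_w(b)=\frac12\int_{\mathbb R}|s|^{d-1}\widehat F(sw)e^{2\pi isb}\,ds.$$
We first bound $V:=\int\|F_w''\|_{L^1(\mathbb R)}\,dw$. Translating $F$ only translates each $F_w$, so for this step we may center the ball containing $T$ at the origin.

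Let $I_a(H)=\int\|\xi\|^{2a}|\widehat H(\xi)|^2\,d\xi$. The bumps have disjoint supports of total volume at most $Ckr^d$, on which $\|x\|\le2R$. For integers $0\le a\le d+2$ and each coordinate $x_l$, Plancherel's theorem gives
$$I_a(F)\le Ckr^{d-2a},\qquad I_a(x_lF)\le CR^2kr^{d-2a}.$$
These bounds extend to half-integers because $I_a^2\le I_{a-1/2}I_{a+1/2}$.

Up to a constant, the Fourier transform of $F_w''$ is $q_w(s)=|s|^{d+1}\widehat F(sw)$. Returning to Cartesian coordinates,
$$\int\|q_w\|_2^2\,dw=2I_{(d+3)/2}(F)\le Ckr^{-3},$$
$$\int\|q_w'\|_2^2\,dw\le CI_{(d+1)/2}(F)+C\sum_lI_{(d+3)/2}(x_lF)\le CR^2kr^{-3}.$$
By Cauchy–Schwarz and Plancherel,
$$\|F_w''\|_1^2\le\pi R\int\Big(1+\frac{b^2}{R^2}\Big)|F_w''(b)|^2\,db\le CR\big(\|q_w\|_2^2+R^{-2}\|q_w'\|_2^2\big).$$
Integrating over $w$ and applying Cauchy–Schwarz again gives $V\le C\sqrt{kR}\,r^{-3/2}$.

Now return to the original coordinates. For $\|x\|\le2$, Taylor's formula gives
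$$F(x)=A(x)+\int_{\mathbb S^{d-1}}\int_{-2}^2F_w''(b)\,\mathsf{ReLU}(w^\top x-b)\,db\,dw$$
with $A$ affine. The integral has variation norm at most $V$, and it is bounded by $4V$ on this ball. Since $F$ vanishes on $\{\|x\|=2\}$, we have $|A|\le4V$ there. All norms on the space of affine functions are equivalent, so $\|A\|_V\le CV$. ∎

### C.2 Proof of Theorem 3

**An array of sites.** Let $k,m\ge1$ be integers, to be chosen below. Inside $[0,1/(2\sqrt d)]^d$, take a grid with $\lceil k^{1/d}\rceil\lceil m^{1/d}\rceil$ points per side and spacing
$$r=\big(2\sqrt d\,\lceil k^{1/d}\rceil\lceil m^{1/d}\rceil\big)^{-1}\asymp(km)^{-1/d}.$$
Split it into cubical blocks with $\lceil k^{1/d}\rceil$ points per side. Choose $m$ blocks, and choose sites $z_{1j},\dots,z_{kj}$ in block $j$. Each block lies in a ball of radius $m^{-1/d}\ge r$. The *plateau* of a site is the ball of radius $r/4$ around it.

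Let $\beta_1,\dots,\beta_k$ be independent fair bits. Independently of these, let each of $\pi_1,\dots,\pi_k$ be uniform on $\{1,\dots,m\}$. We use two priors.

- Under the *scattered* prior, the $\pi_i$ are independent. We use it against arbitrary learners.
- Under the *clustered* prior, the $\pi_i$ are all equal. We use it against one-round learners.

Set
$$T=\{z_{i\pi_i}:\beta_i=1\},\qquad\eta=\tfrac12-\Delta+2\Delta F_T,\qquad\Delta=C_2\gamma.$$
The constant $C_2\ge3$ is fixed by the last step of the proof, which does not involve the constants chosen next.

**Choice of parameters.** Let $m=\lfloor\min\{\gamma/\varepsilon,\ c_3\gamma^{-d}\}\rfloor$ and
$$k=\begin{cases}\big\lfloor c_2\max\{(\gamma^dm)^{-\frac1{d+1}},(\gamma^{2d}m^3)^{-\frac1{d+3}}\}\big\rfloor&\text{(scattered)},\\[3pt]\big\lfloor c_2(\gamma^dm)^{-\frac2{d+3}}\big\rfloor&\text{(clustered)}.\end{cases}$$
Lemma 3, with $R=1$ and $R=m^{-1/d}$ respectively, gives
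$$\gamma\|F_T\|_V\le\begin{cases}C\min\{(k^{d+1}\gamma^dm)^{\frac1d},(k^{d+3}\gamma^{2d}m^3)^{\frac1{2d}}\}&\text{(scattered)},\\[3pt]C(k^{d+3}\gamma^{2d}m^2)^{\frac1{2d}}&\text{(clustered)}.\end{cases}$$

Choose $c_2$ so small that $2B\Delta\|F_T\|_V\le\frac12$. Next choose $c_3$ so small that $k\ge1$. Finally choose $\gamma_0$ so that $m\ge1$ and $\Delta\le\frac14$. Then $\eta$ takes values in $[\frac14,\frac34]$, and by (2) it lies in the unit ball.

If $m$ is determined by $\gamma/\varepsilon$, substitution gives $km\ge c\nu_2$ for the scattered prior and $km\ge c\nu_1$ for the clustered one. Otherwise $km\ge c\gamma^{-d}$. It therefore suffices to show that $N\le ckm/\gamma^2$ labels are too few.

**Information about one bit.** Let $N_{ij}$ count the queries within distance less than $r/2$ of $z_{ij}$, so that $\sum_{ij}N_{ij}\le N$. Let $Q_{ij}^b$ be the law of the transcript and the output, given $\pi_i=j$ and $\beta_i=b$.

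Changing $\beta_i$ affects only the queries counted by $N_{ij}$. Each contributes divergence at most $(2\Delta)^2/(3/16)\le22\Delta^2$. By the chain rule, and by convexity over the remaining variables of the prior,
$$\mathrm{KL}(Q^0_{ij}\,\|\,Q^1_{ij})\le22\Delta^2\,\mathbb E[N_{ij}\mid\pi_i=j,\beta_i=0].$$

The conditional expectation is at most $2\,\mathbb EN_{ij}$ in both cases. Under the scattered prior, $\eta$ is independent of $\pi_i$ given $\beta_i=0$, so it equals $\mathbb E[N_{ij}\mid\beta_i=0]\le2\,\mathbb EN_{ij}$. For a one-round learner, the queries are independent of $(\pi,\beta)$, so it equals $\mathbb EN_{ij}$.

Pinsker's and Jensen's inequalities now give, for small $c$,
$$\frac1{km}\sum_{i,j}\mathrm{TV}(Q^0_{ij},Q^1_{ij})\le\sqrt{\frac{22\Delta^2N}{km}}\le\frac15.$$

**The resulting error.** Let $\widehat h$ be the output. Let $X$ be the fraction of the plateaus of $z_{1\pi_1},\dots,z_{k\pi_k}$, by volume, on which $\widehat h\ne h^\star$. Given $\pi_i=j$, at any point $x$ of the plateau of $z_{ij}$ we have $h^\star(x)=\beta_i$. Hence
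$$\mathbb P\big(\widehat h(x)\ne h^\star(x)\mid\pi_i=j\big)\ge\tfrac12\big(1-\mathrm{TV}(Q^0_{ij},Q^1_{ij})\big).$$
It follows that $\mathbb EX\ge\frac25$. Since $X\le1$, we get $\mathbb P(X\ge\frac15)\ge\frac14$.

By (1), a plateau point with $\widehat h\ne h^\star$ contributes at least $\Delta/2$ to the excess error. Negative contributions are at least $-\gamma$, and they occur only on the support of $F_T$, which has mass at most $k(r/2)^d$. On the event $X\ge\frac15$, Chow's excess error is therefore at least
$$k(r/4)^d\big(\Delta/10-2^d\gamma\big).$$
Since $kr^d\ge(8\sqrt d)^{-d}/m$, this exceeds $\gamma/m\ge\varepsilon$ when $C_2=C_2(d)$ is large. Averaging over the prior gives a fixed $\eta$ with the required failure probability. ∎

### C.3 Proof of Theorem 4

We use the first-derivative case of a uniform approximation theorem.

**Theorem 6 (Siegel, 2023).** *If $\|f\|_V\le B$ and $K\ge1$, there is a one-hidden-layer ReLU network $f'$ with $O(K)$ neurons such that $f-f'$ has Lipschitz constant $O(K^{-\frac12-\frac1{2d}})$ on $\mathcal X$.*

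The function $\nu_1$ is nonincreasing in its second argument, and $\nu_1(\gamma^{d+1},\gamma)=\gamma^{-d}$. By the argument of Appendix B.2, it suffices to produce a $(t,p)$-estimate in one round with $\widetilde O(\nu_1(pt,t))$ probes when $p>t^d$.

Set $r=\nu_1(pt,t)^{-1/d}\in[t,1]$ and $K=\lceil C(r/t)^{2d/(d+1)}\rceil$. Then $K/p=O(r^{-d})$. Split $P$ into $O(r^{-d})$ cells of diameter at most $r$, with one anchor in each. Write $z(x)$ for the anchor of the cell of $x$, and let $D_0v(x)=v(x)-v(z(x))$. Probe all anchors and $\widetilde O(K/p)$ independent draws from $\mu$. Return any $f\in\mathcal F$ within $t$ of $y$ at these points.

For a network $f'$ with $O(K)$ neurons, define
$$W_{f'}=\{x\in P:|D_0f'(x)-D_0y(x)|>3t\}.$$
The function $D_0f'$ is a one-hidden-layer network in the input $(x,z(x))$ with $O(K)$ parameters. These functions have pseudo-dimension $O(K\log2K)$ (Bartlett et al., 2019). Since $D_0y$ is fixed, the sets $W_{f'}$ have VC dimension $O(K\log2K)$.

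For a class of VC dimension $V$, a sample of size $O((V\log\frac2p+\log\frac1\delta)/p)$ meets every member of mass greater than $p$, with probability at least $1-\delta$ (Blumer et al., 1989). Assume this event.

Theorem 6 gives $f'$ with $|D_0f'-D_0f|\le t$ on $P$. Since $|f-y|\le t$ at the anchors, $D_0f'-D_0y$ is within $2t$ of $f-y$ everywhere on $P$. Thus $W_{f'}$ contains no probe, and it contains $\{|f-y|>5t\}$. The latter set therefore has mass at most $p$. As $5\le c_1$, the network $f$ is a $(t,p)$-estimate. ∎

## D Omitted details for Section 4

**Proof of Corollary 1.** For the upper bounds, threshold $\widehat f$ at $\frac12$. Where this disagrees with $h^\star$, we have $|\widehat f-\eta|\ge|\eta-\frac12|>\gamma$, and so
$$2|\eta-\tfrac12|\le4\big(|\widehat f-\eta|-\gamma/2\big).$$
By (6), the excess error is at most $\varepsilon$.

For the lower bounds, repeat Appendix C.2 with the marginal uniform on the union of all $km$ plateaus. Then $|\eta-\frac12|=\Delta>\gamma$ almost surely, and the information bound is unchanged. On the event $X\ge\frac15$, the excess error is at least $2\Delta/(5m)>\varepsilon$. ∎

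**Proof of Proposition 2.** For the upper bound, take pixels and probes as in Section 2.1, fine enough that $|y(z)-\eta(x)|\le c\gamma$ for all $x$ in the pixel of $z$. Divide the domain into cubes of side about $(c\gamma)^{1/\alpha}$. On each cube, $\eta$ is within $Cc\gamma$ of a polynomial of degree less than $\alpha$.

Among the pool points of a cube, choose anchors whose vectors of monomials of degree less than $\alpha$ form a maximal-volume basis for the span of all such vectors. Interpolation from these $O(1)$ anchors reproduces polynomials at the pool points of the cube, with weights in $[-1,1]$. For small $c$, probing the $O(\gamma^{-d/\alpha})$ anchors therefore estimates $\eta$ within $\gamma/2$ on every pixel meeting the pool. The rule in Theorem 2 has nonpositive excess error on those pixels, and the other pixels have total mass at most $\varepsilon$.

For the lower bound, use Appendix C.2 with the array centered in $[0,1]^d$, with $m=1$, and with $k=\lfloor c\gamma^{-d/\alpha}\rfloor$. The bumps have disjoint supports, so the derivatives of $\eta$ of orders $1,\dots,\alpha$ are bounded by $C\Delta r^{-\alpha}\le1$. The rest of the argument shows that $\Omega(k/\gamma^2)$ labels are necessary. ∎
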